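# THE CRITICAL LEARNING RATE OF A PERFORMANCE-WEIGHTED MIXTURE OF FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study the mean-square error (MSE), at a single time $n$, of an exponentially weighted mixture of $m$ predictors that is trained and used on one dependent Gaussian sequence. We first consider constituents that are smooth, exponentially forgetting functions of the innovations, with enough moments and nondegenerate loss differences. For these we find an explicit critical learning rate. Below it, the mixture exceeds the MSE of the best constituent by at most $O(n^{-r})$, however small the gaps between the constituent MSEs. Here $m$ is fixed, and $r$ grows with the number of moments. Above it, two nearly tied constituents cause an excess of order $n^{-1/2}$, as they do when the leader is simply picked. The assumptions are verified for LMS predictors of orders 1 to $m$, with a small fixed step size, on stable Gaussian autoregressions. For fixed linear predictors whose error responses are bounded in a weighted $\ell_1$ norm, we bound the excess by $(\ln m)/(cn)$ for all $m$ and $n$, when the learning rate $c$ is below an explicit constant determined by that norm.

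*Index Terms*— Universal prediction, model mixture, exponential weights, LMS, phase transition

## I. INTRODUCTION

In this paper, we ask when a performance-weighted mixture is as good as its best constituent at a given finite time. Let $\hat x_1(t),\dots,\hat x_m(t)$ be one-step predictions of $x(t)$, with errors $e_k(t)=x(t)-\hat x_k(t)$. After $n$ samples, the mixture with learning rate $c>0$ uses

$$L_k=\sum_{t=1}^n e_k^2(t),\qquad u_k=\frac{e^{-cL_k}}{\sum_j e^{-cL_j}},\qquad \hat x(n+1)=\sum_k u_k\hat x_k(n+1).\tag{1}$$

Its MSE is $J_n=E[x(n+1)-\hat x(n+1)]^2$. In the LMS-Bayesian algorithm of Kozat and Singer [1], the $k$th constituent is

$$\hat x_k(t)=w_k^T(t-1)X_k(t),\qquad w_k(t)=w_k(t-1)+\mu e_k(t)X_k(t),\tag{2}$$

where $X_k(t)=[x(t-1),\dots,x(t-k)]^T$. We take $w_k(0)=0$.

The argument outlined in [1] is that the weights eventually concentrate on the best constituent, so that the mixture matches it as $n\to\infty$. The same would be true of the rule that picks the constituent with the smallest $L_k$. That argument therefore does not explain why the mixture outperforms this rule in the simulations of [1], or how $c$ should be chosen. It also leaves out the hardest case at time $n$, in which two constituents differ in MSE by about $n^{-1/2}$ and the data cannot reliably tell which is better.

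We show that this case is governed by one number. Let $d(t)$ be the steady-state difference of the squared errors of the two constituents, and put

$$c^*=\frac{E[\hat x_k(t)-\hat x_l(t)]^2}{\sum_{t\ge0}\operatorname{Cov}[d(0),d(t)]}.$$

Under the regularity assumptions of Section III, the gain from averaging two predictions pays for the uncertainty about which is better when $c<c^*$. When $c>c^*$, it does not.

The rest of the paper is arranged as follows. Section II reviews earlier work and the tools we use. Section III states and proves the results. Section IV gives two examples.

## II. BACKGROUND

For bounded sequences, performance weighting has small *accumulated* regret [2]. This controls a time average of errors and does not bound $J_n$ sharply. Analyses of filter combinations such as [3] treat the steady state, using independence approximations.

In statistics, (1) is called aggregation with exponential weights. For fixed-design regression with Gaussian noise of variance $\sigma^2$, Leung and Barron [4] used Stein's identity to prove sharp risk bounds for $c\le1/(4\sigma^2)$. We borrow their idea of paying for the Stein term with the variance of the mixed predictions.

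For independent samples with random design, the minimax excess risk is of order $(\ln m)/n$ [5]. Lecué and Mendelson [6] showed that (1) can have excess of order $n^{-1/2}$ when $c$ is large, and asked what happens for a small constant $c$. Høgsgaard, Rebeschini and Wegel [7] recently proved the rate $(\ln m)/n$ in that case, for independent samples and bounded losses. For time series, the fast rates in [8] require uniform mixing and a margin condition. Our results allow dependent samples, unbounded losses and near ties. Theorems 1 and 2 also allow adaptive constituents, and they locate the transition exactly.

Let $\xi(i)$, $i\in\mathbb Z$, be independent standard Gaussian variables. Write $\partial_i=\partial/\partial\xi(i)$, $\|\cdot\|_q$ for the $L^q$ norm, and $|\cdot|$ for the Euclidean norm. We use four known facts.

**(F1)** Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup, $\mathcal R=\int_0^\infty e^{-\tau}P_\tau\,d\tau$, and $\Gamma(F,G)=\sum_i\partial_iF\,\mathcal R\partial_iG$. For $F,G$ in the Gaussian Sobolev space $\mathbb D^{1,2}$,

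$$\operatorname{Cov}(F,G)=E\,\Gamma(F,G).$$

The form $\Gamma$ obeys the chain rule in its first argument. Also $\|\mathcal RF\|_q\le\|F\|_q$ and $\|\partial_j\mathcal RF\|_q\le\|\partial_jF\|_q$. See [9, Ch. 2]. The use of $\Gamma$ to prove central limit theorems is also from [9].

**(F2)** For $1\le q<\infty$, $\|F-EF\|_q\le C_q\|\,|\nabla F|\,\|_q$ [10].

**(F3)** Suppose a probability density is proportional to the $N(0,\kappa I)$ density times an even log-concave function. Then the second and fourth moments of every linear form are at most their values under $N(0,\kappa I)$ [11, Thm. 5.1].

**(F4)** Suppose centered jointly Gaussian vectors $Z_j$ have joint covariance at most $p\operatorname{diag}(\operatorname{Cov}Z_j)$. Then $E\prod_jf_j(Z_j)\le\prod_j\|f_j(Z_j)\|_p$ for all nonnegative $f_j$ [12, Thm. 1].

## III. CONVERGENCE RESULTS FOR THE PERFORMANCE-WEIGHTED MIXTURE

Fix $q$, $K$ and $0<\rho<1$. Call $F\in\mathbb D^{2,q}$ *localized at $t$* if, for all $i,j$,

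$$\|F\|_q\le K,\qquad\|\partial_iF\|_q\le K\rho^{|t-i|},\qquad\|\partial_i\partial_jF\|_q\le K\rho^{|t-i|+|t-j|}.$$

Call the bank of constituents *$(q,K,\rho)$-regular* if the following hold.

**(A1)** Each error $e_k(t)$, $t\ge1$, has a steady-state version $\bar e_k(t)$, which is a fixed function of the sequence $\xi$ shifted by $t$. Both are localized at $t$, and $\|e_k(t)-\bar e_k(t)\|_q\le K\rho^t$.

**(A2)** Whenever $\sum_k\alpha_k=0$,
$$\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t=1}^n\sum_k\alpha_k\bar e_k^2(t)\ge\frac{|\alpha|^2}{K}.$$

Define $R_k=E\bar e_k^2(0)$, $R^*=\min_kR_k$, $d_{kl}=\bar e_k^2-\bar e_l^2$, and

$$D_{kl}=E[\bar e_k(0)-\bar e_l(0)]^2,\quad v_{kl}=\sum_{t\ge0}\operatorname{Cov}[d_{kl}(0),d_{kl}(t)],\quad\sigma_{kl}^2=2v_{kl}-\operatorname{Var}d_{kl}(0).$$

Thus $\sigma^2_{kl}$ is the long-run variance of $d_{kl}$. By (A2), all three numbers are positive for $k\ne l$.

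**Theorem 1:** *Let $r\ge1$ and $\eta>0$, and let the bank be $(64r+72,K,\rho)$-regular. Suppose that*
$$c\,v_{kl}\le D_{kl}-\eta$$
*for every pair $k\neq l$ with $R_k,R_l\le R^*+\eta$. Then*
$$J_n\le R^*+Cn^{-r}\qquad\text{for all }n\ge1,$$
*where $C$ depends only on $r,\eta,c,m,K,\rho$.*

No gap between the $R_k$ is assumed. The next theorem shows that the threshold $D_{kl}/v_{kl}$ is exact. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2:** *Let $m=2$. At time $n$, use the $n$th member of a sequence of $(136,K,\rho)$-regular banks with $R_1\le R_2$, along which*
$$(D_{12},v_{12},\sigma_{12})\to(D,v,\sigma),\qquad\sqrt n\,(R_2-R_1)\to z\sigma<\infty.$$
*Then*
$$\sqrt n\,(J_n-R^*)\to\frac{\varphi(z)}{\sigma}\Big(v-\frac Dc\Big)-\sigma\,[\varphi(z)-z\Phi(-z)].\tag{3}$$
*For the rule that picks the smaller $L_k$, (3) holds with the term $D/c$ deleted.*

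The bracket in (3) is positive, and it is $o(\varphi(z))$ as $z\to\infty$. Hence, for $c\le D/v$, the limit is negative for every $z$, and the mixture beats both constituents. For $c>D/v$, and for the picking rule, the limit is positive for large $z$.

**Corollary:** *Let $x(t)=\sum_{j=1}^pa_jx(t-j)+\xi(t)$ be stationary, with $a$ in a compact set $\mathcal A_0$ of stable coefficient vectors. Given $m$ and $r\ge1$, there is $\mu_0>0$ such that the following holds for the algorithm (1)–(2), for each fixed $0<\mu\le\mu_0$ and each compact $\mathcal A\subseteq\mathcal A_0$.*

*Let $c^*$ be the minimum of $D_{kl}/v_{kl}$ over all $a\in\mathcal A$ and $k\ne l$ with $R_k=R_l=R^*$. Put $c^*=\infty$ if there is no such tie. Then $c^*>0$, and:*

1. *If $c<c^*$, then $\sup_{\mathcal A}(J_n-R^*)\le Cn^{-r}$, with $C$ independent of $n$.*
2. *Suppose $m=2$ and $\mathcal A$ is a segment of positive length containing exactly one tie. If $c>c^*$, then $\liminf_n\sqrt n\,\sup_{\mathcal A}(J_n-R^*)>0$. The same lower bound holds for the picking rule.*

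The constant in Theorem 1 depends on $m$. For fixed linear predictors we obtain a logarithmic dependence on $m$, and we need neither (A2) nor exponential forgetting.

**Theorem 3:** *Let $e_k(t)=\sum_{j\ge0}h_k(j)\xi(t-j)$, where*
$$\sum_{j\ge0}(1+\sqrt{2j})\,|h_k(j)|\le A\qquad\text{for all }k.$$
*If $c\le1/(50A^2)$, then for all $m$ and $n$,*
$$J_n\le\frac1nE\sum_ku_kL_k\le R^*+\frac{\ln m}{cn}.\tag{4}$$

The first inequality says that the MSE on the next sample is at most the expected weighted error on the samples already seen. All three theorems start from one identity.

**Lemma 1:** *Put $G_k=e_k^2(n+1)-L_k/n$ and*
$$Y_{kl}=-c\,\Gamma(L_k-L_l,G_k-G_l)-[e_k(n+1)-e_l(n+1)]^2.$$
*Under the assumptions of any of the theorems,*
$$J_n=\frac1nE\sum_ku_kL_k+\sum_kEu_k\,EG_k+\sum_{k<l}E[u_ku_lY_{kl}].\tag{5}$$

*Proof:* At time $n+1$, use
$$\Big(\sum_k u_ke_k\Big)^2=\sum_k u_ke_k^2-\sum_{k<l}u_ku_l(e_k-e_l)^2,$$
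and substitute $e_k^2=L_k/n+G_k$. Since $\nabla u_k=-c\sum_lu_ku_l\nabla(L_k-L_l)$, (F1) gives
$$\sum_k\operatorname{Cov}(u_k,G_k)=-c\sum_{k<l}E[u_ku_l\Gamma(L_k-L_l,G_k-G_l)].\qquad\square$$

The difficulty is that $u_ku_l$ and $Y_{kl}$ depend on the same recent samples. The next lemma decouples them, with an error that is small relative to the weights themselves.

**Lemma 2:** *Let the bank be $(64r+72,K,\rho)$-regular, labeled so that $R_1=R^*$. Put*
$$S_k=L_k-L_1,\quad U=\sum_{k<l}E[u_ku_l],\quad P=E[1-u_1],\quad\epsilon_n=n^{-1/4}U+n^{-r}.$$
*For $n\ge n_0$, we have $n^{-7/8}P\le C\epsilon_n$ and*
$$J_n-R^*=\frac1nE\sum_ku_kS_k+\sum_{k<l}(cv_{kl}-D_{kl})E[u_ku_l]+O(\epsilon_n).\tag{6}$$
*The constants, including $n_0$, depend only on $r,c,m,K,\rho$.*

*Proof:* Let $s=8r+9$ and $S=(S_2,\dots,S_m)$.

*Step 1: moment estimates.* Products of two errors at time $t$ are localized at $t$ in $L^{4s}$, with a larger $K$. By (F1), their covariances at times $t,t'$ decay exponentially in $|t-t'|$. These covariances also differ from their steady-state values by $O(\rho^{\min(t,t')})$. Combining the two bounds gives

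$$ES_k=n(R_k-R_1)+O(1),\qquad EG_k=O(1/n),\qquad\operatorname{Cov}S=n\Sigma+O(1),$$

where $\|\Sigma^{-1}\|\le K$ by (A2). It also gives

$$EY_{kl}=c\sigma_{kl}^2-c\sum_{t\ge1}\operatorname{Cov}[d_{kl}(0),d_{kl}(t)]-D_{kl}+O(1/n)=cv_{kl}-D_{kl}+O(1/n).\tag{7}$$

Summing the localization bounds over $t$ shows that $\|\partial_iL_k\|_{4s}\le C$ and $\sum_i\|\partial_iL_k\|_{4s}^2\le Cn$, and that $\|\partial_i\partial_jL_k\|_{4s}$ decays exponentially in $|i-j|$. Hence $\Gamma(L_k,e_l^2(t))$ is bounded in $L^{2s}$, and the $L^{2s}$ norm of its $j$th derivative decays exponentially in $|j-t|$. Summing over $t$ and using (F2),

$$\|L_k-EL_k\|_{4s}+\|\,|\nabla L_k|\,\|_{4s}+\|\Gamma(L_k,L_l)-\operatorname{Cov}(L_k,L_l)\|_{2s}\le C\sqrt n.\tag{8}$$

Call $Y$ *admissible* if $\|Y\|_{2s}+\sum_i\|\partial_iY\|_{2s}\le C$. The same estimates show that $Y_{kl}$ is admissible, as is any product of two errors at time $n+1$. For admissible $Y$, both $\Gamma(L_k,Y)$ and $\Gamma(Y,L_k)$ are bounded in $L^{4s/3}$.

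Finally, if $0\le W\le1$ and $\|Z\|_s\le C$, truncating $Z$ at $n^{1/8}$ gives

$$E[W|Z|]\le n^{1/8}EW+Cn^{-r-1}.\tag{9}$$

*Step 2: the bound on $P$.* For $F=\alpha^T(S-ES)/\sqrt n$, (F1) gives
$$\frac{d}{d\tau}Ee^{\mathrm i\tau F}=-\tau E[e^{\mathrm i\tau F}\Gamma(F,F)].$$
By (8), $\Gamma(F,F)-\alpha^T\Sigma\alpha\to0$ in $L^2$. So, along any sequence of regular banks on which $\Sigma$ converges, $(S-ES)/\sqrt n$ tends to a nondegenerate centered Gaussian vector.

Now $ES_k\ge-C$, and $u_1\ge1/m$ when all $S_k\ge0$. A subsequence argument therefore bounds $Eu_1$ below by a positive constant, uniformly for $n\ge n_0$. By (F2) with $q=1$,

$$P\,Eu_1=E[u_1(1-u_1)]+\operatorname{Var}u_1\le U+E|u_1-Eu_1|\le U+CE|\nabla u_1|.$$

Since $|\nabla u_1|\le c\sum_{k\ge2}u_1u_k|\nabla S_k|$, (8) and (9) give $P\le Cn^{5/8}U+Cn^{-r}$. This is the first claim.

*Step 3: decoupling.* Let $Y$ be admissible and centered. Let $\Psi$ be a bounded $C^1$ function of $S$ with bounded partial derivatives $\Psi_j$. Let $T$ be the $k$th coordinate of $\Sigma^{-1}(S-ES)/n$, where $2\le k\le m$. As both $T$ and $Y$ are centered, (F1) evaluates $E[\Psi YT]$ in two ways:
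$$E\,\Gamma(\Psi Y,T)=E\,\Gamma(\Psi T,Y).$$
Expanding by the chain rule gives

$$E[\Psi_kY]=\sum_{j\ge2}E[\Psi_jZ_j]+E[\Psi Z_0],\tag{10}$$

where
$$Z_j=T\,\Gamma(S_j,Y)-Y[\Gamma(S_j,T)-1_{\{j=k\}}],\qquad Z_0=\Gamma(T,Y)-\Gamma(Y,T).$$
By Step 1 and Hölder's inequality, $\|Z_j\|_s\le Cn^{-1/2}$ and $\|Z_0\|_s\le C/n$.

Take $\Psi=u_l$ with $l\ge2$. Then $\Psi_k=cu_ku_l$ for $k\ne l$, and $\sum_{k\ge2}\Psi_k=-cu_1u_l$. Also $|\Psi_j|\le c\sum_{i<i'}u_iu_{i'}$ and $\Psi\le1-u_1$. Thus (9) and (10) give, for every pair $k<l$ and every admissible $Y$,

$$|E[u_ku_l(Y-EY)]|\le C(n^{-3/8}U+n^{-7/8}P+n^{-r})\le C\epsilon_n.\tag{11}$$

The first two terms of (5) add up to $Ee_1^2(n+1)+n^{-1}E\sum_k u_kS_k+O(P/n)$, and $Ee_1^2(n+1)=R^*+O(\rho^n)$. Applying (7) and (11) to the last term of (5) proves (6). □

**Proof of Theorem 1:** We have $u_k\le e^{-cS_k}$. Splitting according to whether $S_k\le n^{1/8}$, the first term of (6) is at most $n^{-7/8}P+Cn^{-r}\le C\epsilon_n$.

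If $R_k>R^*+\eta$, then (8) and Markov's inequality give $\Pr(S_k\le n\eta/2)\le Cn^{-r}$, so $Eu_k\le Cn^{-r}$. All remaining pairs satisfy $cv_{kl}-D_{kl}\le-\eta$. Therefore

$$J_n-R^*\le-\eta U+Cn^{-1/4}U+Cn^{-r}.$$

This proves the theorem for large $n$. The remaining $n$ are covered by $J_n\le mK^2$. □

**Proof of Theorem 2:** Apply Lemma 2 with $r=1$, and write $S=S_2$. By Step 2, $S/\sqrt n$ tends in law to $\sigma(z+Z)$, with $Z$ standard normal, and it is bounded in $L^2$. Put
$$\psi(y)=1_{\{y<0\}}-(1+e^{cy})^{-1}.$$
Then $u_2=1_{\{S<0\}}-\psi(S)$ and $\|\psi(S)\|_2\to0$. Hence

$$\frac{E[u_2S]}{\sqrt n}\to-\sigma[\varphi(z)-z\Phi(-z)],\qquad\frac{\operatorname{Cov}(u_2,S)}{\sqrt n}\to-\sigma\varphi(z).$$

By (F1), (8) and (9),
$$\operatorname{Cov}(u_2,S)=-cE[u_1u_2\Gamma(S,S)]=-cn(\sigma^2+o(1))U+o(1).$$
Thus $\sqrt n\,U\to\varphi(z)/(c\sigma)$, and (6) yields (3).

Now let $d=e_2^2(n+1)-e_1^2(n+1)$. The picking rule, with ties resolved in favor of the first constituent, has MSE

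$$J_n+E[\psi(S)d]+E\big[u_1u_2\{e_1(n+1)-e_2(n+1)\}^2\big].$$

By (11), $\sqrt n$ times the last term tends to $D\varphi(z)/(c\sigma)$. The function $\psi$ is bounded and integrable. Approximating it pointwise by continuous functions extends (10) to its bounded primitive. Consequently,

$$|E[\psi(S)d]|\le\big(|Ed|+Cn^{-1/2}\big)\|\psi(S)\|_2+C/n=o(n^{-1/2}).$$

The argument is the same if ties are resolved the other way. □

**Proof of the Corollary:** We verify regularity uniformly on $\mathcal A_0$. On this set, the spectral densities lie between positive constants $s_-$ and $s_+$, and the moving-average coefficients are bounded by $C\rho_0^j$ with $\rho_0<1$.

*Step 1: stability.* Fix an order $k\le m$ and drop its subscript. Let $M(\tau,t)$ be the ordered product of the matrices $I-\mu X(j)X^T(j)$ over $\tau<j\le t$. For each finite $q'$ and all sufficiently small $\mu$,

$$\|M(\tau,t)\|_{q'}\le Ce^{-\beta\mu(t-\tau)},\tag{12}$$

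with $C,\beta>0$ independent of $a$ and $\mu$. Bounds of this type are known [13]. We give a short proof to obtain the uniformity.

A block of $m$ factors has operator norm at most $1-\mu\lambda_{\min}(G)+\mu^2F$ for $\mu\le1$. Here $G=\sum XX^T$ over the block, and $F$ is a fixed polynomial in its samples. The matrix $G$ is almost surely nonsingular, so $E\lambda_{\min}(G)$ is bounded away from zero on $\mathcal A_0$. Each fixed integer moment of the block norm is therefore at most $1-\beta'\mu$ for small $\mu$, with $\beta'>0$. Each sample occurs in at most two blocks, so (F4) applies to the blocks with any integer exponent at least $2s_+/s_-$. This proves (12), with Hölder's inequality handling an incomplete block.

*Step 2: (A1).* We have
$$w(t)=\mu\sum_{\tau=1}^tM(\tau,t)x(\tau)X(\tau).$$
Define the steady-state version by summing over all $\tau\le t$. By (12), both are bounded in $L^{2q}$ uniformly in small $\mu$, where $q=64r+72$. Their difference decays exponentially.

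Differentiating a summand once or twice splits $M(\tau,t)$ into at most three products of the same kind. A factor at time $t'$, differentiated in $\xi(i)$, has moments of size $O(\rho_0^{|t'-i|})$. Hölder's inequality and (12) give

$$\|\partial_i\partial_jw(t)\|_{2q}\le C\sum_{\tau\le t}e^{-\beta\mu(t-\tau)}\sum_{t',t''=\tau}^t\rho_0^{|t'-i|+|t''-j|}\le C'\rho^{|t-i|+|t-j|}$$

for some $\rho<1$ depending on $\mu$. First derivatives and the steady-state version are treated identically. This proves (A1). The series converge uniformly in $a$, so $R_k$, $D_{kl}$, $v_{kl}$ and $\Sigma$ are continuous in $a$.

*Step 3: (A2).* By continuity and compactness, it suffices to show that $F(t)=\sum_k\alpha_k\bar e_k^2(t)$ has positive long-run variance when $\alpha\ne0$. Suppose that it does not.

Let $\chi$ be a polynomial in finitely many innovations, let $\chi_i$ be its shift by $i$, and put $V=\sum_{t=1}^nF(t)$. Gaussian integration by parts gives

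$$\sum_{i=1}^nE[\chi_i\partial_iV]=\operatorname{Cov}\Big(V,\sum_{i=1}^n[\xi(i)\chi_i-\partial_i\chi_i]\Big).$$

The left side is $nE[\chi\sum_t\partial_0F(t)]+O(1)$. The right side is $o(\sqrt n)\,O(\sqrt n)$. Since polynomials are dense, stationarity gives $\sum_t\partial_iF(t)=0$ almost surely for every $i$.

The direction $\partial_0-\sum_ja_j\partial_j$ changes $y=x(0)$ and no other sample. Hence

$$\sum_{t\ge0}\frac{\partial F(t)}{\partial y}=0\quad\text{almost surely}.\tag{13}$$

For order $k$ and $t\ge0$, the recursion (2) reads

$$\bar e(t)=x(t)-\bar w^T(-1)X(t)-\mu\sum_{0\le\tau<t}X^T(t)X(\tau)\,\bar e(\tau).$$

Here $X^T(t)X(\tau)$ has degree at most one in $y$, and degree zero unless $t$ or $\tau$ lies in $[1,k]$. By induction, $\bar e(t)$ is a polynomial in $y$ of degree at most $\min(t+1,k+2)$. Following the terms with $\tau=t-1$, the coefficient of $y^{k+2}$ in $\bar e(k+1)$ is

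$$(-\mu)^{k+1}x(-1)\,[x(-1)+x(1)]^{k-1}\,x(1),$$

which is almost surely nonzero.

Given the other samples, $y$ is a nondegenerate Gaussian variable. The series (13) converges absolutely in conditional $L^1$. Its terms are polynomials of bounded degree, so it converges coefficient by coefficient. Let $k$ be the largest order with $\alpha_k\ne0$. The coefficient of $y^{2k+3}$ in (13) is $(2k+4)\alpha_k$ times a nonzero sum of squares. This contradiction proves (A2).

*Step 4: conclusion.* Continuity and compactness give $c^*>0$. For $c<c^*$, they also give a single $\eta$ for which Theorem 1 applies throughout $\mathcal A$. This proves part 1.

For part 2, choose $z>0$ so that (3), evaluated at the tie, is positive. The intermediate value theorem gives points of $\mathcal A$, converging to the tie, at which $|R_2-R_1|=z\sigma/\sqrt n$. Apply Theorem 2, relabeling if necessary. □

**Proof of Theorem 3:** The second inequality in (4) follows from $\sum_k u_kL_k\le\min_kL_k+(\ln m)/c$, which holds because the entropy of $u$ is at most $\ln m$.

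For the first, truncation and $L^4$ convergence let us assume that every $h_k$ is supported on $[0,M]$. Then only finitely many innovations occur. Since $EG_k=0$, Lemma 1 reduces the claim to $E_WY_{kl}\le0$ for each pair. Here $W=u_ku_l$ and $E_WF=E[WF]/EW$.

Let $H_j$ be convolution with $h_j$, and let $\Pi$ restrict a sequence to $\mathcal I=\{1,\dots,n\}$. Then $L_j=\xi^TQ_j\xi$, where $Q_j=H_j^T\Pi H_j$ and $0\preceq Q_j\preceq A^2I$. Put $\theta=cA^2$ and $\kappa=(1-6\theta)^{-1}$, so that $\kappa\theta\le1/44$.

*Step 1: moments under the weights.* The function

$$-\ln u_k(\xi)+\theta|\xi|^2=c\,\xi^TQ_k\xi+\ln\sum_j\exp[c\,\xi^T(A^2I-Q_j)\xi]$$

is even and convex. Hence (F3) applies, with this $\kappa$, to the Gaussian law weighted by $W(\xi)u_j(O\xi)$, for every $j$ and every orthogonal matrix $O$. Summing over $j$, the same moment bounds hold for $E_W$.

Put $B=(H_k+H_l)/2$, $\Delta=H_k-H_l$ and $D=D_{kl}$. Let $b$ and $\delta$ be row $n+1$ of $B$ and of $\Delta$. Thus $\sum_i|b(i)|\le A$ and $|\delta|^2=D$. With
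$$N=Q_k-Q_l=B^T\Pi\Delta+\Delta^T\Pi B,$$
and since $\mathcal R$ halves linear forms,

$$Y_{kl}=\frac{2c}n|N\xi|^2-2c(Nb\cdot\xi)(\delta\cdot\xi)-2c(N\delta\cdot\xi)(b\cdot\xi)-(\delta\cdot\xi)^2.\tag{14}$$

The Frobenius norm of $N$ is at most $2A\sqrt{nD}$, and Young's inequality gives $|Nb|\le2A^2\sqrt D$. Under $E_W$, the first two terms of (14) therefore contribute at most $8\kappa\theta D$ and $4\kappa\theta D$. For the last term, integration by parts gives

$$E_W(\delta\cdot\xi)^2=D-2c\sum_jE_W\big[u_j(\delta\cdot\xi)\,\delta^T(Q_k+Q_l-2Q_j)\xi\big]\ge(1-4\kappa\theta)D.$$

Cauchy–Schwarz does not suffice for the third term, because $|N\delta|$ need not be of order $D$. We use an approximate symmetry of the weights instead.

*Step 2: truncated sinusoids.* Call $g$ a *tone of size $\nu$* if $g=\operatorname{Re}(\lambda f+\zeta)$, where $\lambda\in\mathbb C$, the sequence $\zeta$ is finitely supported, and $|\lambda|+|\zeta|\le\nu$. Here $f(t)=e^{\mathrm i\omega t}$ on one of the intervals $\mathcal I$ or $\mathcal I_0=\{1-M,\dots,0\}$, and $f=0$ elsewhere.

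Shifting an interval by $j$ changes at most $2j$ of its points. So, with $\hat h$ the frequency response of $h$,
$$|h*f-\hat h(\omega)f|\le\sum_j\sqrt{2j}\,|h(j)|.$$
Applying $H_j$ or $H_j^T$ therefore multiplies the size of a tone by at most $A$. It multiplies $\lambda$ by $\hat h_j(\omega)$ or by its conjugate. Since $\Pi$ either preserves or annihilates $f$,

$$|Q_jg-\gamma_jg|\le2A^2\nu,\tag{15}$$

where $\gamma_j=|\hat h_j(\omega)|^2$ for $\mathcal I$ and $\gamma_j=0$ for $\mathcal I_0$. We claim that

$$|E_W[(g\cdot\xi)(b\cdot\xi)]|\le A\nu(\kappa+96\kappa^2\theta).\tag{16}$$

Assume $g\ne0$, and let $Z=g\cdot\xi/|g|$. Let $b_\perp$ and $q_j$ be the components of $b$ and $Q_jg$ orthogonal to $g$. Then
$$(g\cdot\xi)(b\cdot\xi)=(g\cdot b)Z^2+F,\qquad F=|g|Z(b_\perp\cdot\xi).$$
Every entry of $g$ is at most $\nu$ in modulus, so the first part contributes at most $\kappa A\nu$.

Let $\xi'$ be the reflection of $\xi$ in the hyperplane orthogonal to $g$, and put $W'=W(\xi')$. This reflection preserves the Gaussian law and changes the sign of $F$. Hence $|E[WF]|\le E[(W-W')_+|F|]$. Moreover,
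$$\Lambda_j:=L_j(\xi')-L_j(\xi)=-4Z(q_j\cdot\xi)/|g|.$$
Jensen's inequality gives $\ln[u_k(\xi)/u_k(\xi')]\le c\Lambda_k-c\sum_ju_j(\xi')\Lambda_j$. Since $W-W'\le W\ln(W/W')$,

$$(W-W')_+\le cW\sum_ju_j(\xi')\big(|\Lambda_k|+|\Lambda_l|+2|\Lambda_j|\big).$$

On multiplying by $|F|$, the factor $|g|$ cancels. The fourth-moment bounds of Step 1, Hölder's inequality and (15) give

$$|E_WF|\le16c\cdot3\kappa^2\cdot2A^2\nu\cdot A=96\kappa^2\theta A\nu.$$

This proves (16).

*Step 3: conclusion.* Write $N\delta=B^T\Pi(\Delta\delta)+\Delta^T(\Pi B\delta)$. By Fourier inversion and Cauchy–Schwarz, a convolution $y*y'$ is an integral of complex sinusoids with total amplitude at most $|y||y'|$.

For $\Delta\delta$, this amplitude is at most $D$. The first term is therefore an integral of tones of total size at most $AD$. The second term has amplitude at most $AD$ and is supported on $\mathcal I_0\cup\mathcal I$, so it is an integral of tones of total size at most $2AD$. By (16) and linearity, the third term of (14) contributes at most $(6\kappa\theta+576\kappa^2\theta^2)D$. Altogether,

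$$E_WY_{kl}\le D\,[22\kappa\theta+576(\kappa\theta)^2-1]\le D\Big[\frac12+\frac{576}{1936}-1\Big]\le0.\qquad\square$$

## IV. EXAMPLES

In this section, we illustrate the transition by two analytic examples.

The first shows the effect of dependence. Let $x(t)=ax(t-2)+\sqrt{1-a^2}\,\xi(t)$ with $0\le a<1$, so that $x$ has unit variance. Use the predictors $\alpha x(t-1)$ and $-\alpha'x(t-1)$, with $\alpha'\downarrow\alpha>0$. Their MSE gap is $\alpha'^2-\alpha^2$.

At the tie, the loss difference is $4\alpha x(t)x(t-1)$, with autocovariance $16\alpha^2a^{|t|}$. Thus $D=4\alpha^2$, $v=16\alpha^2/(1-a)$, and

$$c^*=\frac{1-a}{4}.$$

No positive learning rate chosen from the signal and error powers alone is subcritical for every $a$. For $a=0$ we recover the value of [4]. Letting also $\alpha\to0$ gives $A\to1$, so the constant $1/50$ in Theorem 3 cannot be replaced by any number above $1/4$.

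The second example shows that part 2 of the Corollary occurs for the LMS-Bayesian algorithm itself. Take $m=2$ and $x(t)=ax(t-2)+\xi(t)$, with $0\le a\le1/2$.

Suppose order $k$ contains the true model, and let $\tilde w$ be the steady-state weight error. Stationarity of $E|\tilde w|^2$ gives

$$R_k-1=E(\tilde w^TX_k)^2=\frac\mu2E[\bar e_k^2|X_k|^2]=\frac\mu2E|X_k|^2+o(\mu).$$

The last step uses Cauchy–Schwarz and the moment bounds from (12), which are uniform in $\mu$. At $a=0$, this gives $R_2>R_1$ for small $\mu$. At $a=1/2$, it gives $R_2=1+O(\mu)$.

For order one at $a=1/2$, replacing $\bar w_1(t-1)$ by $\bar w_1(t-T)$ shows that
$$E[\bar w_1(t-1)x(t)x(t-1)]=O(\mu T+\rho_0^T).$$
Taking $T=\lceil\mu^{-1/2}\rceil$ gives $R_1\ge4/3-o(1)>R_2$.

For each small $\mu$ there is therefore a first tie $a_0\in(0,1/2)$. On $[0,a_0]$, the worst-case excess MSE is at most $O(n^{-r})$ for $c<c^*$, and at least of order $n^{-1/2}$ for $c>c^*$.

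## V. CONCLUSION

In this paper, we determined the learning rate at which a performance-weighted mixture of regular constituents loses its protection against near ties. The threshold is the mean-square difference of two predictions divided by the one-sided covariance sum of their loss difference. The result covers the LMS-Bayesian algorithm with a small step size on stable Gaussian autoregressions, without the independence assumption. For fixed linear predictors satisfying the norm bound of Theorem 3, we obtained the excess bound $(\ln m)/(cn)$ at every time. We have not obtained this dependence on $m$ for adaptive constituents, nor the worst-case rate at $c=c^*$.
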